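\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title[Total Positivity of Iterated Convolution Operators]{A Finite Order Schoenberg Theorem up to Absolute Constants and the Total Positivity of Iterated Neural Network Operators of Convolution Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
A convolution operator whose kernel is totally positive of order $k$ creates no new sign changes in an input which has fewer than $k$ of them. Schoenberg described the kernels of infinite order by their Laplace transforms. We obtain a counterpart for finite order, which determines the order of every probability measure on the line up to absolute constant factors. It follows that depth multiplies the order: the $r$-fold convolution of a kernel of order $k\geq 2$ has order at least $crk$, and at most $Crk$ if the Laplace transform is meromorphic in the plane. For the basic and Kantorovich operators activated by the symmetrized, $q$-deformed and $\beta$-parametrized half hyperbolic tangent, we find the order of the $r$-th iterate for all $q$, $\beta$ and $r$, again up to absolute constant factors.
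\end{abstract}
\maketitle

\section{Introduction and Motivation}

Following Anastassiou \cite{An}, Arif and Yurdakadim \cite{AY} built three convolution operators $\mathtt{B}_n$, $\mathtt{B}_n^*$, $\overline{\mathtt{B}_n}$ from the deformed and parametrized half hyperbolic tangent. They proved that these operators do not increase the modulus of continuity, and that $r$ iterations have at most $r$ times the error of one. Such results limit the harm that depth can do. They leave open what depth gains, and how the parameters $q$ and $\beta$ affect the shape of the output. The symmetrized kernel is bimodal when $|\ln q|$ is large, so a single layer can turn one peak into two. Shape properties of related sampling operators are studied in \cite{AR}.

The classical measure of shape preservation is the order of total positivity of the kernel $\mu$, which we write as $\ord(\mu)$. Schoenberg \cite{S51} proved that a probability density has infinite order exactly when its Laplace transform has the form
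\begin{equation}\label{schoenberg}
e^{\alpha s^2+\delta s}\prod_j\frac{e^{-a_js}}{1-a_js},\qquad \alpha\geq0,\quad \delta,a_j\in\R,\quad \sum_j a_j^2<\infty .
\end{equation}
Order at least two means log-concavity. For the orders in between there are restrictions on the zeros of the transform \cite{S55}, determinantal criteria \cite{Ka}, \cite{Kh}, and explicit examples. However, as pointed out in \cite{FKK}, a description like \eqref{schoenberg} has been missing. Concerning iteration, the closest published result known to us is that of Odlyzko and Richmond \cite{OR} on the eventual log-concavity of convolution powers of finitely supported lattice distributions.

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line, and $A\asymp B$ means $cB\leq A\leq CB$. We define an index $\mathcal N(\mu)$ using only the real poles of the Laplace transform, its logarithm on discs centred on the real axis, and its decay on vertical lines. Theorem \ref{main} states that
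\begin{equation*}
\ord(\mu)\asymp 1+\mathcal N(\mu)
\end{equation*}
for every probability measure on $\R$. In Theorem \ref{depth} we deduce that
\begin{equation*}
c\,r\ord(\mu)\leq\ord(\mu^{*r})\leq C\,r\ord(\mu),
\end{equation*}
where the left inequality assumes that $\mu$ is log-concave, and the right one that its transform is meromorphic in the plane. For the operators of \cite{AY}, Theorem \ref{explicit} gives
\begin{equation*}
\ord(\mathtt{B}_n^r)\asymp\ord(\mathtt{B}_n^{*r})\asymp 1+\frac{r}{\theta(1+\theta)\ln(2+\theta)},\qquad \theta=\frac{\beta+|\ln q|}{1+\beta}.
\end{equation*}
Compositions with unequal indices, including the quadrature operators, are treated in Theorem \ref{mixed}, with constants depending on the parameters. We do not determine best constants.

The proof has three ingredients. The first is the positivity of certain complex Hankel determinants. It adapts the reflection of zeros used by Gonchar and Rakhmanov \cite{GR} and the change of variables used by Shcherbina \cite{Sh}. The second reduces distinct poles to a single multiple pole, by means of a Chebyshev system in the position of the pole. The third is a pair of estimates for the Toda equations which are uniform in the number of equations. The idea of applying the maximum principle to ratios of consecutive Toda variables comes from the theory of cyclic Higgs bundles \cite{DL}, \cite{LM}.

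Section 2 contains the definitions and the classical tools. The characterization is proved in Section 3, and Section 4 applies it to iterated operators.

\section{Preliminaries}

For $q,\beta>0$, the activation function and the densities of \cite{AY} are
\begin{equation*}
\nu_q(x)=\frac{1-qe^{-\beta x}}{1+qe^{-\beta x}},\quad G_{q,\beta}(x)=\frac{\nu_q(x+1)-\nu_q(x-1)}4,\quad \Psi=\frac{G_{q,\beta}+G_{1/q,\beta}}2 .
\end{equation*}
The operators are $\mathtt{B}_nf(x)=\int_\R f(x-h/n)\Psi(h)\,dh$ and
\begin{equation*}
\mathtt{B}_n^*f(x)=\int_0^1\mathtt{B}_nf\Big(x+\frac tn\Big)dt,\qquad
\overline{\mathtt{B}_n}f(x)=\sum_{l=1}^pw_l\,\mathtt{B}_nf\Big(x+\frac l{np}\Big),
\end{equation*}
where $w_l\geq0$ and $\sum w_l=1$. We write $L_\mu(s)=\int e^{sx}d\mu(x)$. Since $G_{q,\beta}$ is the convolution of a shifted logistic density with the uniform density on $[-1,1]$, we have
\begin{equation}\label{LPsi}
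L_\Psi(\beta s)=\frac{\pi s}{\sin\pi s}\cdot\frac{\sinh\beta s}{\beta s}\cdot\cosh(s\ln q),\qquad |\operatorname{Re}s|<1 .
\end{equation}
Let $\gamma_\eps$ be the Gaussian law with transform $e^{\eps s^2}$. For $a\in\R$, let $E_a$ be the exponential law with transform $(1-as)^{-1}$.

A continuous density $g$ is \emph{totally positive of order $k$} if $\det[g(x_i-y_j)]_{i,j=1}^l\geq0$ whenever $l\leq k$, $x_1<\dots<x_l$ and $y_1<\dots<y_l$. For a probability measure $\mu$, let $\ord(\mu)\in\{1,2,\dots,\infty\}$ be the supremum of the $k$ such that $\mu*\gamma_\eps$ has this property for every $\eps>0$. For continuous densities this is the usual order. The order of a convolution operator is that of its kernel. We use the following known facts.

\begin{itemize}
\item[(a)] The class $\{\ord\geq k\}$ is closed under convolution, weak limits, invertible affine maps and the tilts $\mu\mapsto e^{sx}\mu/L_\mu(s)$. Gaussian, exponential and logistic laws have infinite order. We have $\ord(\mu)\geq2$ exactly when $\mu$ is a point mass or has a log-concave density \cite{S51}, \cite{Ka}.
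\item[(b)] Let $S$ count sign changes. If $g$ is a continuous density, $f$ is continuous, $g*f$ converges absolutely and $S(f)<\ord(g)$, then $S(g*f)\leq S(f)$ \cite[Chapter 5]{Ka}.
\item[(c)] Let $f_1,\dots,f_m$ be smooth on an interval, and let $W_j$ be the Wronskian of $f_1,\dots,f_j$. If no $W_j$ has a zero, then no nontrivial combination of the $f_j$ has $m$ zeros, counted with multiplicity. If $W_1,\dots,W_{m-1}>0$ and $W_m\geq0$, then $\det[f_i(x_j)]\geq0$ for $x_1<\dots<x_m$, with strict inequality if $W_m>0$ \cite{Po}, \cite[Chapter 2]{Ka}.
\item[(d)] If the characteristic function of $\mu$ is analytic at $0$, then $L_\mu$ converges near $0$, and the finite ends of its interval of convergence are singular points of $L_\mu$ \cite[Section 7.1]{Lu}.
\end{itemize}

For a smooth function $g$ put $\tau_0=1$ and
\begin{equation*}
\tau_j(g)(x)=\det\big[(-1)^lg^{(i+l)}(x)\big]_{i,l=0}^{j-1}.
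\end{equation*}
Then $\tau_j(e^{sx}g)=e^{jsx}\tau_j(g)$, and Sylvester's determinant identity gives
\begin{equation}\label{sylvester}
\tau_{j+1}\tau_{j-1}=(\tau_j')^2-\tau_j\tau_j'' .
\end{equation}
The following criterion is classical \cite{Ka}. We recall the argument.

\begin{proposition}\label{criterion}
{\rm(i)} If a smooth density $g$ has $\tau_1,\dots,\tau_{k-1}>0$ and $\tau_k\geq0$ on $\R$, then $\ord(g)\geq k$.

{\rm(ii)} If $\ord(\mu)\geq k$, then $\tau_j(\mu*\gamma_\eps)>0$ on $\R$ for $j\leq k$.
\end{proposition}
\begin{proof}
For (i), apply (c) to the functions $x\mapsto\partial_y^lg(x-y)$. This gives the signs of the Wronskians of the functions $y\mapsto g(x_i-y)$, and we apply (c) again.

For (ii), write $\mu*\gamma_\eps=\gamma_{\eps/3}*h*\gamma_{\eps/3}$ with $h=\mu*\gamma_{\eps/3}$, and use the Cauchy--Binet formula for integrals. The two Gaussian determinants are positive multiples of Vandermonde determinants. The determinant of $h$ is nonnegative, and it is not identically zero because the translates of $h$ are linearly independent.
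\end{proof}

We now define the index. Let $I\ni0$ be an open interval. A \emph{ridge function on $I$} is a function $L$, holomorphic in the strip $\operatorname{Re}z\in I$, with $L(0)=1$ and $|L(s+\ii\xi)|\leq L(s)$ for $s\in I$, $\xi\in\R$. Then $L>0$ on $I$, and $\Lambda=\ln L$ is convex there. Every $L_\mu$ is a ridge function inside its interval of convergence.

For $N>0$, we call a ridge function \emph{$N$-regular} if $\Lambda''>0$ on $I$ and the following hold for every $s\in I$, with $R_s=\sqrt{N/\Lambda''(s)}$:
\begin{itemize}
\item[(R1)] the disc $|z-s|<R_s$ lies in the strip, and in this disc $L(z)\neq0$ and $|\Lambda''(z)|\leq2\Lambda''(s)$;
\item[(R2)] $|L(s+\ii\xi)|\leq L(s)\,(1+\xi^2/R_s^2)^{-N/4}$ for all $\xi\in\R$.
\end{itemize}
The function $e^{\eps s^2}$ is $N$-regular for every $N$, and regularity will take the place of the Gaussian factor in \eqref{schoenberg}.

We call $\mu$ \emph{$N$-admissible} if, for some integer $m\geq N$ and some $a_1\geq\dots\geq a_m\geq0$, $b_1\geq\dots\geq b_m\geq0$, we have near $s=0$
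\begin{equation}\label{factor}
L_\mu(s)=\frac{M(s)}{\prod_{j=1}^m(1-a_js)(1+b_js)},
\end{equation}
where $M$ is a ridge function on $(-1/b_m,1/a_m)$ and
\begin{equation}\label{merged}
\frac{M(s)}{(1-as)^m(1+bs)^m}\ \text{ is $N$-regular on }\Big(-\frac1b,\frac1a\Big)\text{ for all }a>a_m,\ b>b_m .
\end{equation}
Here $1/0=\infty$. In words, the transform becomes regular when its first $m$ poles on each side are merged. Let $\mathcal N(\mu)$ be the supremum of all such $N$, and $0$ if there are none.

\begin{proposition}\label{rules}
{\rm(i)} A product of $N$-regular functions is $N$-regular on the intersection of their intervals. A ridge function $L$ is $N$-regular if and only if $L^r$ is $rN$-regular. Consequently $\mathcal N(\mu^{*r})\geq r\mathcal N(\mu)$.

{\rm(ii)} Let $A\geq1$. Suppose that {\rm(R1)} holds with the radius $R_s/A$ and the bound $A\Lambda''(s)$, and that {\rm(R2)} holds with the exponent $-N/A$. Then $L$ is $c_AN$-regular, where $c_A>0$ depends only on $A$.

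{\rm(iii)} The transform of every log-concave density is $c$-regular on the interior of its interval of convergence.
\end{proposition}
\begin{proof}
Part (i) follows from the definitions and $(1+t_1)(1+t_2)\geq1+t_1+t_2$ for $t_1,t_2\geq0$.

For (ii), put $\delta=1/(4A^2)$. The Schwarz lemma gives $|\Lambda''(z)-\Lambda''(s)|\leq\Lambda''(s)/2$ for $|z-s|\leq\delta R_s$. This yields (R1) if $c_A\leq\delta^2$. It also yields
\begin{equation}\label{gauss}
|L(s+\ii\xi)|\leq L(s)e^{-\Lambda''(s)\xi^2/4},\qquad|\xi|\leq\delta R_s,
\end{equation}
which implies (R2) in this range. For $t=\xi^2/R_s^2\geq\delta^2$ we have $\frac{c_A}4\ln(1+t/c_A)\leq\frac1A\ln(1+t)$ once $c_A$ is small.

For (iii), after a tilt and an affine map we may take $s=0$, mean $0$ and variance $1$. Such log-concave densities are bounded by $Ce^{-c|x|}$ \cite{KS}. Hence $|L-1|\leq1/2$ and $|\Lambda''|\leq C$ on a fixed disc, and \eqref{gauss} holds on a fixed interval. Unimodality gives $|L(\ii\xi)|\leq C/|\xi|$. On each compact set of $\xi\neq0$ the values $|L(\ii\xi)|$ stay uniformly below $1$, because the family is tight and its weak limits have densities. Thus $|L(\ii\xi)|\leq(1+\xi^2)^{-c}$, and (ii) applies with $N=1$.
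\end{proof}

We shall often use the fact that $N\ln(1+t/N)$ increases with $N$.

\section{Main Results}

We first show that admissibility implies total positivity. The starting point is a statement about complex weights.

\begin{proposition}\label{hankel}
Let $w$ be continuous on $\R$, with $w(-\xi)=\overline{w(\xi)}$ and $|w(\xi)|\leq|\xi|^{-N}$ for $|\xi|\geq2$. Suppose that $w=e^{-NV}$ on $(-2,2)$, where $V$ is holomorphic and $|V(z)-z^2|\leq|z|^2/400$ for $|z|<2$. Then
\begin{equation*}
\det\Big[\int_\R\xi^{i+l}w(\xi)\,d\xi\Big]_{i,l=0}^{j-1}>0,\qquad 1\leq j\leq N/1000 .
\end{equation*}
\end{proposition}
\begin{proof}
For $0\leq\lambda\leq1$ put $U(z)=\lambda(V(z)-z^2)$. Let $w_\lambda(\xi)=e^{-N(\xi^2+U(\xi))}$ on $[-1/5,1/5]$ and $w_\lambda=\lambda w$ elsewhere. Let $P$ be monic of degree $d\leq N/1000-1$, with all its zeros $z_j$ in $|z|\leq2/5$. We claim that some monic $Q$ of degree $d$ satisfies
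\begin{equation}\label{claim}
\int_\R PQw_\lambda\,d\xi\neq0,\qquad\int_\R(\xi-\zeta)PQw_\lambda\,d\xi\neq0\quad\text{for }|\zeta|=2/5 .
\end{equation}

\emph{Construction of $Q$.} Consider the pairs $(h,\alpha)$, where $h$ is holomorphic in the unit disc, $|h|\leq0.01$, and $\alpha\in\mathbb C^d$ has $|\alpha_j|\leq1/2$. With locally uniform convergence they form a compact convex set. By the maximum principle, the divided differences $h[t,\alpha_j]$ and $h[t,\bar\alpha_j]$ are at most $0.04$ in modulus. Hence the function
\begin{equation*}
F(t)=\frac1N\sum_{j=1}^d\Big(\ln(1+h[t,\alpha_j])+\ln(1+h[t,\bar\alpha_j])\Big)-h(t)^2-U(t+h(t))
\end{equation*}
satisfies $|F|\leq0.01$. By the Schwarz lemma, the continuous map
\begin{equation*}
h\mapsto\frac{F(t)-F(0)}{2t},\qquad\alpha_j\mapsto z_j-h(\alpha_j)
\end{equation*}
sends our set into itself. The Schauder--Tychonoff theorem gives a fixed point. Put $\phi(t)=t+h(t)$, so that $\phi(\alpha_j)=z_j$, and let
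\begin{equation*}
Q(z)=\prod_j(z-\phi(\bar\alpha_j)),\qquad\Pi(t)=\prod_j(t-\alpha_j).
\end{equation*}
Since $\phi(t)-\phi(\alpha)=(t-\alpha)(1+h[t,\alpha])$ and $2th(t)=F(t)-F(0)$, for real $t$ we have
\begin{equation}\label{positive}
P(\phi(t))\,Q(\phi(t))\,e^{-N(\phi(t)^2+U(\phi(t)))}=e^{NF(0)}\,|\Pi(t)|^2e^{-Nt^2}.
\end{equation}

\emph{Proof of \eqref{claim}.} Deform $[-1/5,1/5]$ into the arc $\phi([-1/5,1/5])$ together with two segments of length at most $0.01$. Put
\begin{equation*}
J=|e^{NF(0)}|\int_{-1/5}^{1/5}|\Pi(t)|^2e^{-Nt^2}dt\geq0.2\cdot400^{-d}e^{-0.02N}.
\end{equation*}
For this bound we restricted the integral to $[-0.1,0.1]$ and used Legendre's extremal property, which gives $\int_{-b}^b|\Pi|^2\geq2b(b/2)^{2d}$.

On $[-1/5,1/5]$ we have $|\phi|\leq0.21$ and $|\phi'-1|\leq1/80$, so $|(\phi-\zeta)\phi'+\zeta|\leq0.22$. By \eqref{positive}, the arc contributes at least $0.18J$ in modulus to either integral in \eqref{claim}.

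On the two segments and on $1/5\leq|\xi|\leq2$, the weight is at most $e^{-0.035N}$ in modulus and the polynomial factor is at most $3^{2d+1}$. The range $|\xi|\geq2$ contributes at most $3^{2d+1}2^{-N}$. Altogether these parts contribute at most
\begin{equation*}
15\cdot9^de^{-0.035N}\leq75\cdot3600^de^{-0.015N}J<0.01J,
\end{equation*}
and \eqref{claim} follows.

\emph{Conclusion.} Let $H_d(\lambda)$ be the Hankel determinant of $w_\lambda$ of size $d$, with $H_0=1$. It is real by the symmetry of $w_\lambda$, continuous in $\lambda$, and positive at $\lambda=0$. Suppose that $H_d$ has no zero in $[0,1]$ and that $d+1\leq N/1000$. Then there is a unique monic $P_\lambda$ of degree $d$ with $\int\xi^lP_\lambda w_\lambda=0$ for $l<d$, and it is continuous in $\lambda$.

The zeros of $P_0$ lie in $[-1/5,1/5]$. Suppose that there is a first $\lambda$ at which a zero $\zeta$ reaches the circle $|z|=2/5$. Then the second part of \eqref{claim}, with $P=P_\lambda/(z-\zeta)$, contradicts orthogonality. So \eqref{claim} applies to $P_\lambda$ for every $\lambda$, and $H_{d+1}/H_d=\int P_\lambda Qw_\lambda\neq0$. Induction on $d$ finishes the proof.
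\end{proof}

\begin{proposition}\label{regular}
Let $L$ be $N$-regular, let $\eps>0$, and let $g$ be the inverse transform of $L(s)e^{\eps s^2}$. Then $\tau_j(g)>0$ on $\R$ for $j\leq cN$. In particular, if $L_\mu$ is $N$-regular, then $\ord(\mu)\geq\lfloor cN\rfloor$.
\end{proposition}
\begin{proof}
The function $g$ is real and belongs to the Schwartz class. Replace $L$ by $Le^{\eps s^2}$, which is also $N$-regular. Now $\Lambda''\geq2\eps$, and $\Lambda''(s)\geq N/\operatorname{dist}(s,\partial I)^2$ by (R1). Hence every $x\in\R$ equals $\Lambda'(s)$ for some $s\in I$.

Move the inversion integral to the line $\operatorname{Re}z=s$. Row and column operations show that $\tau_j(g)(x)$ is a positive multiple of the Hankel determinant of size $j$ of
\begin{equation*}
w(\xi)=e^{-\ii\varrho\xi x}L(s+\ii\varrho\xi)/L(s),\qquad\varrho=R_s/2400 .
\end{equation*}
Put $N'=N/(2\cdot2400^2)$. The Schwarz lemma gives $|\Lambda''(z)/\Lambda''(s)-1|\leq3|z-s|/R_s$. Therefore $w=e^{-N'V}$ with $V$ as in Proposition \ref{hankel}. By (R2) and Bernoulli's inequality, $|w(\xi)|\leq(1+\xi^2)^{-N'/2}$. Propositions \ref{hankel} and \ref{criterion} now apply.
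\end{proof}

Near a simple pole a transform is not $N$-regular for large $N$. The next result removes this obstacle.

\begin{proposition}\label{poles}
Let $h$ be a real Schwartz function, let $J\subset(0,\infty)$ be an open interval, and let $m\geq2k$. Suppose that $\tau_j(h*E_a^{*p})$ has no real zero whenever $a\in J$, $j\leq k$ and $m-k<p\leq m$. Then $\tau_j(h*E_{a_1}*\dots*E_{a_m})$ has no real zero for $j\leq k$ and $a_1,\dots,a_m\in J$.
\end{proposition}
\begin{proof}
Put $F(t)=\int_0^\infty e^{-ty}h(x-y)\,dy$ for $t>0$. Take positive nodes $t_1,\dots,t_p$, with repetitions allowed, and write $[\,\cdot\,]$ for the divided difference at these nodes. The function $g=h*E_{1/t_1}*\dots*E_{1/t_p}$ is given by $g(x)=(-1)^{p-1}t_1\cdots t_p\,[F]$. Since $\partial_xF=h(x)-tF$, and $[\,\cdot\,]$ annihilates polynomials of degree at most $p-2$, we get
\begin{equation*}
g^{(l)}(x)=(-1)^{p-1+l}\,t_1\cdots t_p\,[t^lF],\qquad l\leq p-1 .
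\end{equation*}

Fix $x$ and let $2j\leq p+1$. Then $\tau_j(g)(x)=0$ exactly when some polynomial $P\neq0$ of degree less than $j$ has $[t^lPF]=0$ for all $l<j$. These equations say that the Hermite interpolant of $PF$ at the nodes has degree less than $p-j$. Thus $\tau_j(g)(x)=0$ exactly when a nontrivial combination of
\begin{equation}\label{system}
1,\ t,\ \dots,\ t^{p-j-1},\ F,\ tF,\ \dots,\ t^{j-1}F
\end{equation}
vanishes at the $p$ nodes, counted with multiplicity.

Now fix $j\leq k$ and consider \eqref{system} with $p=m$. Its first $m-j$ Wronskians are nonzero constants. For $1\leq i\leq j$, apply the equivalence above to $m-j+i$ equal nodes. It shows that the Wronskian of the first $m-j+i$ functions vanishes at $t=1/a$ exactly when $\tau_i(h*E_a^{*(m-j+i)})(x)=0$. This does not happen for $a\in J$. By (c), no nontrivial combination vanishes at $1/a_1,\dots,1/a_m$.
\end{proof}

\begin{theorem}\label{sufficient}
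If $\mu$ is $N$-admissible, then $\ord(\mu)\geq\lfloor cN\rfloor$.
\end{theorem}
\begin{proof}
Let $L_0$ be the function in \eqref{merged}. For integers $p,p'\in[m/2,m]$ put $L_1=M(s)(1-as)^{-p}(1+bs)^{-p'}$. If $d,d'$ are the distances from $s$ to the two poles, then
\begin{equation*}
\Lambda_0''(s)=(\ln M)''(s)+m/d^2+m/d'^2,
\end{equation*}
and all three terms are nonnegative. Hence $\Lambda_0''(s)/2\leq\Lambda_1''(s)\leq\Lambda_0''(s)$. On the disc of (R1) for $L_0$, with its radius halved, we have $|\Lambda_1''|\leq4\Lambda_0''(s)$. Each of the three factors of $L_0$ is a ridge function, so
\begin{equation*}
|L_1(s+\ii\xi)/L_1(s)|\leq|L_0(s+\ii\xi)/L_0(s)|^{1/2}.
\end{equation*}
By Proposition \ref{rules}(ii), $L_1$ is $cN$-regular. By Proposition \ref{regular}, the inverse transforms of all the functions $L_1e^{\eps s^2}$ have $\tau_j>0$ for $j\leq k=\lfloor cN\rfloor$, where we take $c\leq1/2$.

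Apply Proposition \ref{poles} to the positive poles and then, after a reflection, to the negative ones. We find that the inverse transform of
\begin{equation*}
\frac{M(s)e^{\eps s^2}}{\prod_{l=1}^m(1-a_l's)(1+b_l's)}
\end{equation*}
has $\tau_j\neq0$ on $\R$ for $j\leq k$, whenever all $a_l'>a_m$ and all $b_l'>b_m$. By continuity in these parameters, $\tau_j>0$. If $k\geq1$, this inverse transform is therefore a probability density of order at least $k$. Take $a_l'=a_l+\eps$ and $b_l'=b_l+\eps$. As $\eps\to0$ the densities converge weakly to $\mu$, and (a) gives the result.
\end{proof}

We turn to the converse. First, an exponential tail can be removed at the cost of one unit of order.

\begin{proposition}\label{peel}
Let $\ord(\mu)\geq k\geq2$, and suppose that the interval of convergence of $L_\mu$ has a finite right end $s_+$. Then $(1-s/s_+)L_\mu(s)$ is the transform of a probability measure of order at least $k-1$.
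\end{proposition}
\begin{proof}
The density $g=\mu*\gamma_\eps$ is positive and log-concave, so $g(x-y)/g(x)\to e^{s_+y}$ as $x\to+\infty$. In a minor of size $j+1\leq k$, divide the last row by $g(x_{j+1})$ and let $x_{j+1}\to\infty$. Then let the other $x_i$ merge at $x$ and the $y_l$ merge at $0$, dividing by the Vandermonde factors. We obtain a nonnegative determinant with the rows $((-1)^lg^{(i+l)}(x))_{l=0}^j$, $i<j$, and the last row $(s_+^l)_{l=0}^j$.

Subtract from each column $s_+$ times the preceding one. The determinant becomes $s_+^j\tau_j(\tilde g)(x)$, where $\tilde g=g+g'/s_+$. Thus $\tau_j(\tilde g)\geq0$ for $j\leq k-1$. In particular $\tilde g\geq0$. By L\'evy's continuity theorem, $\tilde g=\tilde\mu*\gamma_\eps$ for a probability measure $\tilde\mu$ with the stated transform. If $\ord(\tilde\mu)\geq j$ and $j\leq k-2$, the two parts of Proposition \ref{criterion} give $\ord(\tilde\mu)\geq j+1$. Induction completes the proof.
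\end{proof}

Let $\mathcal G_k$ be the class of densities $g=\nu*\gamma_\eps$, $\eps>0$, with the following properties:
\begin{itemize}
\item $\ord(\nu)\geq k$, and $L_\nu$ has a bounded interval of convergence $(s_-,s_+)$;
\item $L_\nu$ continues to a wider strip, where it is bounded away from $s_\pm$ and holomorphic except for poles of order at least $k$ at both $s_-$ and $s_+$.
\end{itemize}
This class is invariant under invertible affine maps, tilts and the symmetrization $g\mapsto g*g(-\,\cdot)$. For $g\in\mathcal G_k$ put $u_0=0$ and
\begin{equation*}
u_j=\frac{\tau_{j+1}\tau_{j-1}}{\tau_j^2}=-(\ln\tau_j)'',\qquad1\leq j\leq k-1 .
\end{equation*}
These functions are positive by Proposition \ref{criterion}. By \eqref{sylvester} they satisfy the Toda equations
\begin{equation}\label{toda}
(\ln u_j)''=2u_j-u_{j-1}-u_{j+1},\qquad1\leq j\leq k-2 .
\end{equation}

\begin{proposition}\label{estimates}
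Let $g\in\mathcal G_k$ and $k\geq10$. Then on $\R$
\begin{equation*}
\big|(u_1^{-1/2})'\big|\leq(k-2)^{-1/2},\qquad u_l\leq C\,l\,u_1\quad\text{for }1\leq l\leq k/10 .
\end{equation*}
\end{proposition}
\begin{proof}
Put $K=k-1$, and let $n\geq k$ be the order of the pole at $s_+$. Shifting the inversion contour across the pole shows that $e^{s_+x}g(x)$ is a polynomial of degree $n-1$ plus a term which decays exponentially as $x\to+\infty$, together with its derivatives. By homogeneity and \eqref{sylvester}, $\tau_j(x^{n-1})=C_jx^{j(n-j)}$ with $C_{j+1}C_{j-1}=j(n-j)C_j^2$. Therefore
\begin{equation}\label{tails}
x^2u_j(x)\to j(n-j),\qquad0\leq j\leq K,
\end{equation}
as $x\to+\infty$. The same holds at $-\infty$, with $n$ the order of the other pole.

\emph{Step 1: monotonicity in $j$.} By \eqref{tails}, for $1\leq j\leq K-1$ the ratio $u_j/u_{j+1}$ is positive and continuous on $[-\infty,\infty]$. Let $M_j$ be its maximum, and put $M_0=0$. For $1\leq j\leq K-2$, equation \eqref{toda} gives
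\begin{equation*}
\frac{1}{u_{j+1}}\Big(\ln\frac{u_j}{u_{j+1}}\Big)''=\frac{u_{j+2}-3u_{j+1}+3u_j-u_{j-1}}{u_{j+1}} .
\end{equation*}
The right side is nonpositive at a finite maximum point, and it tends to $0$ at $\pm\infty$ by \eqref{tails}. In both cases
\begin{equation*}
M_{j+1}^{-1}-3+3M_j-M_{j-1}M_j\leq0 .
\end{equation*}
Define $A_0=0$, $A_1=1$ and $A_{j+1}=A_j/M_j$. The last inequality says that the third differences of $A_0,\dots,A_K$ are nonpositive. Then so are all their third divided differences. The one at the nodes $0,j,j+1,K$ gives
\begin{equation*}
\frac{A_j}{j(K-j)}-\frac{A_{j+1}}{(j+1)(K-j-1)}+\frac{A_K}{K(K-j)(K-j-1)}\leq0 .
\end{equation*}
Since $A_K>0$ and $u_j/u_{j+1}\leq A_j/A_{j+1}$, we conclude that
\begin{equation}\label{monotone}
\frac{u_j(x)}{j(K-j)}\quad\text{is nondecreasing in }j=1,\dots,K-1\text{ for each }x .
\end{equation}

\emph{Step 2: the first estimate.} By \eqref{toda} and \eqref{monotone}, $(\ln u_1)''=2u_1-u_2\leq2u_1/(K-1)$. For $y=u_1^{-1/2}$ this reads
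\begin{equation*}
yy''\geq(y')^2-(K-1)^{-1}.
\end{equation*}
If $y'(x_0)>(K-1)^{-1/2}$, then $y'$ increases on $[x_0,\infty)$. This contradicts $y(x)/x\to(n-1)^{-1/2}$. The case $y'(x_0)<-(K-1)^{-1/2}$ is excluded in the same way at $-\infty$.

\emph{Step 3: the second estimate.} After an affine map, it suffices to bound $u_l(0)$ when $u_1(0)=1$. Put $p=2l$, so that $p\leq(K-1)/4$. For $|x|\leq\sqrt p$, Step 2 gives $4/9\leq u_1\leq4$. Then \eqref{monotone} gives
\begin{equation}\label{compare}
1/5\leq u_i/i\leq2u_j/j,\qquad1\leq i\leq j\leq p .
\end{equation}
For $|t|\leq1$ define
\begin{equation*}
W(t)=\frac1{p^2}\sum_{i=1}^{p-1}(p-i)\ln\frac{5u_i(t\sqrt p)}{i}.
\end{equation*}
By \eqref{compare}, every term is nonnegative and $W\leq\frac12\ln(10u_p/p)$. Since $\sum_i(p-i)\ln u_i=\ln\tau_p-p\ln\tau_1$, we have
\begin{equation*}
W''=u_1-u_p/p\leq4-e^{2W}/10 .
\end{equation*}
The function $W-2t^2$ is concave and at least $-2$, so $W\geq W(0)/2-1$ on $[-1/2,1/2]$. Consequently
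\begin{equation*}
0\leq W(1/2)+W(-1/2)\leq2W(0)+1-e^{W(0)-2}/40,
\end{equation*}
which forces $W(0)\leq C$. Keeping only the terms with $i\geq l$ and using \eqref{compare}, we get $W(0)\geq\frac18\ln\big(5u_l(0)/(2l)\big)$. Hence $u_l(0)\leq Cl$.
\end{proof}

\begin{proposition}\label{Gregular}
There is an absolute constant $k_0\geq10$ such that $L_g$ is $ck$-regular whenever $g\in\mathcal G_k$ and $k\geq k_0$.
\end{proposition}
\begin{proof}
We check the hypotheses of Proposition \ref{rules}(ii) with $N=k$. By the invariance of $\mathcal G_k$, we may take $s=0$, mean $0$ and variance $1$. Write $L=L_g$.

\emph{Growth.} Let $x_0$ be the mode of $g$, and put $y_0=u_1(x_0)^{-1/2}$ and $t=|x-x_0|/y_0$. The function $(-\ln g)''=u_1$ is positive. By Proposition \ref{estimates} it lies between $4/(9y_0^2)$ and $4/y_0^2$ when $t\leq\sqrt{k-2}/2$. Hence
\begin{equation*}
g(x)\geq g(x_0)e^{-2t^2}\quad(t\leq1),\qquad g(x)\leq g(x_0)e^{-c\min(t^2,\,t\sqrt k)}\quad(x\in\R).
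\end{equation*}
The normalization now gives $y_0\asymp1$, $g(x_0)\asymp1$ and $|x_0|\leq C$. So $L$ converges and $|L(z)|\leq e^{Ck}$ for $|z|\leq c\sqrt k$.

\emph{Absence of zeros.} Write $1/L(z)=\sum e_jz^j$, so that $e_0=1$, $e_1=0$ and $e_2=-1/2$. We use Schoenberg's argument with polynomials \cite{S51}. On polynomials, convolution with $g(-\,\cdot)$ is the operator $L(d/dx)$. Let $Q$ have degree $j$, $2\leq j<k$, and $j$ simple real zeros. By (b), the polynomial $\sum_le_lQ^{(l)}$ has $j$ sign changes. Letting $Q\to x^j$, we see that $\sum_le_l\frac{j!}{(j-l)!}x^{j-l}$ has only real zeros. The sum of their squares is $j(j-1)$, and their product is $\pm j!\,e_j$. The inequality of arithmetic and geometric means gives $|e_j|\leq k^{j/2}/j!$.

Thus $T(z)=\sum_{j<k}e_jz^j$ satisfies $|T(z)|\leq e^{\sqrt k|z|}$. The function $LT-1$ has a zero of order at least $k$ at $0$, and is bounded by $e^{Ck}$ for $|z|\leq c\sqrt k$. By the Schwarz lemma, $|LT-1|\leq1/2$ after $c$ is decreased, so $L\neq0$ in that disc. There $\operatorname{Re}\Lambda\leq Ck$ and $\Lambda(0)=0$. The Borel--Carath\'eodory and Cauchy inequalities give $|\Lambda''|\leq C$ on the disc of half the radius. As in \eqref{gauss}, $|L(\ii\xi)|\leq e^{-\xi^2/4}$ for $|\xi|\leq\delta\sqrt k$, with an absolute $\delta\in(0,1]$.

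\emph{Decay.} Let $G=g*g(-\,\cdot)\in\mathcal G_k$, and let $u_j$ now denote the Toda variables of $G$ at its mode $x=0$. The growth step shows that $G(0)\leq C$ and $u_1\leq C$. The numbers $\tau_j(G)(0)$ are the Hankel determinants of the even nonnegative weight $|L(\ii\xi)|^2/2\pi$. So its monic orthogonal polynomials satisfy $\xi P_j=P_{j+1}+u_jP_{j-1}$. Its moment of order $2l$ is therefore $G(0)$ times a sum of at most $4^l$ products of $l$ factors taken from $u_1,\dots,u_l$. By Proposition \ref{estimates},
\begin{equation*}
\int_\R\xi^{2l}|L(\ii\xi)|^2d\xi\leq(Cl)^l,\qquad1\leq l\leq k/10 .
\end{equation*}
The function $|L(\ii\xi)|$ is even and $1$-Lipschitz. Integrating only over the interval of length $|L(\ii\xi)|/2$ to the right of $|\xi|$, we obtain
\begin{equation*}
|L(\ii\xi)|^3\leq(C_1l/\xi^2)^l
\end{equation*}
with an absolute $C_1\geq10$. Take $l=\lfloor\delta^2k/(2C_1)\rfloor$, which is at least $ck$ if $k_0$ is large. For $|\xi|\geq\delta\sqrt k$ the right side is at most $(1+\xi^2/k)^{-l}$. Thus $|L(\ii\xi)|\leq(1+\xi^2/k)^{-ck}$ for all $\xi$.
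\end{proof}

\begin{theorem}\label{necessary}
If $m\geq k_0$ is an integer and $\ord(\mu)\geq3m$, then \eqref{factor} and \eqref{merged} hold with this $m$ and with $N=cm$. If $L_\mu$ is meromorphic in the plane, then $1/a_j$ and $-1/b_j$ are its first $m$ positive and first $m$ negative poles, counted with multiplicity, with $a_j=0$ or $b_j=0$ once these are exhausted.
\end{theorem}
\begin{proof}
Apply Proposition \ref{peel} $m$ times on the right and, by reflection, $m$ times on the left. When the relevant end is infinite, put $a_j=0$ or $b_j=0$ instead. By (d), the interval of convergence never shrinks, and in the meromorphic case its ends are the nearest remaining real poles. We obtain \eqref{factor} with $M=L_\rho$, where $\ord(\rho)\geq m$ and $L_\rho$ converges on $(-1/b_m,1/a_m)$.

For $a>a_m$ and $b>b_m$, the density $\rho*E_a^{*m}*E_{-b}^{*m}*\gamma_\eps$ belongs to $\mathcal G_m$. Its transform is $cm$-regular by Proposition \ref{Gregular}, and we may take $c\leq1$. Letting $\eps\to0$ in (R1) and (R2) gives \eqref{merged}.
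\end{proof}

We can now state the finite order counterpart of \eqref{schoenberg}.

\begin{theorem}\label{main}
Every probability measure $\mu$ on $\R$ satisfies
\begin{equation*}
c\,(1+\mathcal N(\mu))\leq\ord(\mu)\leq C\,(1+\mathcal N(\mu)).
\end{equation*}
If $\mu$ is not a point mass and $L_\mu$ converges on all of $\R$, then $\mathcal N(\mu)$ may be replaced by the supremum of the $N$ for which $L_\mu$ itself is $N$-regular on $\R$, taken as $0$ if there are none.
\end{theorem}
\begin{proof}
The first assertion follows from Theorems \ref{sufficient} and \ref{necessary}, since $\ord(\mu)\geq1$. In the second, the lower bound is Proposition \ref{regular}. For the upper bound, Theorem \ref{necessary} gives $a_j=b_j=0$, and we let $a,b\to0$ in \eqref{merged}.
\end{proof}

\section{Iterated Versions of $\mathtt{B}_n$, $\mathtt{B}_n^*$, $\overline{\mathtt{B}_n}$}

The composition rule in (a) gives only $\ord(\mu^{*r})\geq\ord(\mu)$. The characterization improves this by a factor proportional to the depth.

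\begin{theorem}\label{depth}
Let $\mu$ be a probability measure on $\R$ and $r\in\mathbb N$.
\begin{itemize}
\item[(i)] If $\ord(\mu)\geq2$, then $\ord(\mu^{*r})\geq c\,r\ord(\mu)$.
\item[(ii)] If $L_\mu$ converges near $0$ and continues meromorphically to the plane, then $\ord(\mu^{*r})\leq C\,r\ord(\mu)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) If $\ord(\mu)\geq3\lceil k_0\rceil$, then $\mathcal N(\mu^{*r})\geq r\mathcal N(\mu)\geq c\,r\ord(\mu)$ by Theorem \ref{necessary}, and Theorem \ref{main} applies. Otherwise $\ord(\mu)\leq C$ and $\mu$ has a log-concave density. Then $L_\mu^r$ is $cr$-regular by Proposition \ref{rules}, and Proposition \ref{regular} applies.

(ii) Suppose that $\ord(\mu^{*r})\geq3rm$ for an integer $m\geq k_0$. Apply Theorem \ref{necessary} to $\mu^{*r}$, with $rm$ in place of $m$. The poles removed are the first $m$ real poles of $L_\mu$ on each side, each repeated $r$ times. So $M=M_1^r$, where
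\begin{equation*}
M_1(s)=L_\mu(s)\prod_{j=1}^m(1-a_js)(1+b_js).
\end{equation*}
The function $M_1$ is meromorphic, real on $\R$ and equal to $1$ at $0$, and its $r$-th power is a ridge function. Hence $M_1$ is a ridge function on the same interval. By Proposition \ref{rules}(i), $\mu$ is $cm$-admissible. Theorem \ref{main} gives $m\leq C\ord(\mu)$.
\end{proof}

\begin{remark}
Neither hypothesis can be omitted. All convolution powers of a law on two points have order $1$. By \eqref{schoenberg}, the gamma law of shape $3/2$ has finite order, while its convolution square has infinite order.
\end{remark}

Next we determine the joint effect of depth and of the two parameters. As in \cite{AY}, $\mathtt{B}_n^r$ and $\mathtt{B}_n^{*r}$ denote the $r$-th iterates of $\mathtt{B}_n$ and $\mathtt{B}_n^*$.

\begin{theorem}\label{explicit}
Let $q,\beta>0$ and $n,r\in\mathbb N$, and put
\begin{equation*}
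\theta=\frac{\beta+|\ln q|}{1+\beta},\qquad\kappa=\frac1{\theta(1+\theta)\ln(2+\theta)} .
\end{equation*}
Then $\ord(\mathtt{B}_n^r)\asymp1+r\kappa$ and $\ord(\mathtt{B}_n^{*r})\asymp1+r\kappa$, with absolute constants.
\end{theorem}
\begin{proof}
Put $\ell=|\ln q|$ and $\eta=\beta+\ell$. By \eqref{LPsi}, after an affine map the kernel $\mu$ of one layer has the transform
\begin{equation*}
L(s)=\frac{\pi s}{\sin\pi s}\,U(s)\cosh\ell s .
\end{equation*}
Here $U(s)=\frac{\sinh\beta s}{\beta s}$ for $\mathtt{B}_n$, and $U(s)=\frac{\sinh\beta s}{\beta s}\cdot\frac{\sinh(\beta s/2)}{\beta s/2}$ for $\mathtt{B}_n^*$. For every $m$, \eqref{factor} holds with $a_j=b_j=1/j$ and the ridge function
\begin{equation*}
M(s)=U(s)\cosh(\ell s)\prod_{j>m}(1-s^2/j^2)^{-1}.
\end{equation*}

\emph{Lower bound for $\eta\leq1/4$.} Take $m=\lfloor1/(4\eta)\rfloor$, so that $m\asymp1/\theta\asymp\kappa$. Let $L_1$ be the function in \eqref{merged}, and let $d\leq m$ be the distance from $s\in(-1/b,1/a)$ to the nearer end. Then $\Lambda_1''(s)\geq m/d^2$. For $|z-s|\leq d/2$ we have $\eta|z|\leq1/4$, so $L_1(z)\neq0$ and
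\begin{equation*}
|\Lambda_1''(z)|\leq\frac{8m}{d^2}+8\sum_{j\geq1}\frac1{(d+j)^2}+C\eta^2\leq\frac{Cm}{d^2}.
\end{equation*}
The nearer pole alone gives $|L_1(s+\ii\xi)|\leq L_1(s)(1+\xi^2/d^2)^{-m/2}$. By Proposition \ref{rules}, $\mathcal N(\mu^{*r})\geq crm$, and Theorem \ref{main} applies.

\emph{Lower bound for $\eta>1/4$.} Now $\theta\geq1/5$. Put $N=c_1/(\theta^2\ln(2+\theta))$ with a small absolute $c_1$, so that $N\leq1$ and $N\asymp\kappa$. We check the hypotheses of Proposition \ref{rules}(ii) for $L$ on $(-1,1)$. Then $L^r$ is $crN$-regular, and Proposition \ref{regular} gives the bound.

Write $L=L_0\cosh\ell s$. The factor $L_0$ is the transform of a log-concave density, so it is $c$-regular. Put
\begin{equation*}
v_0=\Lambda_0''(s),\qquad v_1=\frac{\ell^2}{\cosh^2\ell s},\qquad R_s^2=\frac{N}{v_0+v_1}.
\end{equation*}
The logistic factor contributes at least $1$ to $v_0$, and $U$ contributes at least $c\min(\beta^2,s^{-2})$. Hence $v_0\geq c\min((1+\beta)^2,s^{-2})$. If $c_1$ is small, the disc $|z-s|<R_s$ lies in the disc of (R1) for $L_0$. Moreover
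\begin{equation}\label{X}
X:=-\ln\frac{|L(s+\ii\xi)|}{L(s)}\geq c\ln(1+v_0\xi^2)+\frac{\sin^2\ell\xi}{2\cosh^2\ell s},
\end{equation}
while
\begin{equation*}
N\ln(1+\xi^2/R_s^2)\leq\ln(1+v_0\xi^2)+Y,\qquad Y:=N\ln(1+v_1\xi^2/N).
\end{equation*}
It remains to show that $|\ell^2/\cosh^2\ell z|\leq C(v_0+v_1)$ in the disc, and that $Y\leq CX$.

If $|s|\geq1/(1+\beta)$, then $v_0\geq c/s^2$, so $R_s\leq|s|/2$ for small $c_1$. In the disc, $|\cosh\ell z|\geq\ell|s|/2$, and thus $|\ell^2/\cosh^2\ell z|\leq Cv_0$. In particular $v_1\leq Cv_0$, and $Y\leq CX$ follows.

If $|s|<1/(1+\beta)$, then $v_0\geq c\ell^2/\theta^2$, so $\ell R_s\leq1/2$ for small $c_1$. In the disc, $|\ell^2/\cosh^2\ell z|\leq Cv_1$. For $|\ell\xi|\leq1$, the second term of \eqref{X} gives $Y\leq v_1\xi^2\leq CX$. For $|\ell\xi|>1$ we use $N\ln(1/N)\leq C\theta^{-2}$ and obtain
\begin{equation*}
Y\leq N\ln\frac1N+N\ln(1+\ell^2\xi^2)\leq\frac C{\theta^2}\ln(1+\ell^2\xi^2)\leq C\ln(1+v_0\xi^2)\leq CX .
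\end{equation*}

\emph{Upper bound for bounded $\theta$.} Suppose that $\ord(\mu)\geq3m$ with $m\geq k_0$, and take $a=b=2/m$ in Theorem \ref{necessary}. The function in \eqref{merged} has $\Lambda''(0)\leq C(1/m+\eta^2)$. It has a zero on the imaginary axis of modulus at most $2\pi/\eta$. By (R1), $m\eta^2\leq C(1/m+\eta^2)$, so $m\leq C(1+1/\eta)$. Since $\theta\leq\eta$, Theorem \ref{depth}(ii) gives
\begin{equation}\label{rough}
\ord(\mu^{*r})\leq Cr(1+1/\theta)
\end{equation}
for all parameters. This is the required bound when $\theta\leq\theta_0$, for any absolute $\theta_0$.

\emph{Upper bound for $\theta>\theta_0$.} Let $k=\ord(\mu^{*r})$ and $m=\min(\lfloor k/3\rfloor,r)$. By \eqref{rough}, either $k\leq C$, or $m\geq k_0$ and $k\leq Cm$. In the second case Theorem \ref{necessary} applies to $\mu^{*r}$, with all $a_j=b_j=1$. Let $a,b\downarrow1$ in (R2), at $s=0$ and $\xi=\pi/\ell$. We have $(\ln L)''(0)\geq\ell^2$ and $\ell\geq(\theta-1)(1+\beta)$. So, for $N=cm/r\leq1$ and large $\theta_0$,
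\begin{equation*}
N\ln(1+1/N)\leq-4\ln|L(\ii\pi/\ell)|\leq C\theta^{-2}.
\end{equation*}
This gives first $N\leq C\theta^{-2}$, and then $N\leq C/(\theta^2\ln\theta)$. Hence $k\leq Cr\kappa$.
\end{proof}

\begin{remark}
For $k\geq2$, the least depth $r$ with $\ord(\mathtt{B}_n^r)\geq k$ satisfies $r\asymp1+k/\kappa$. The upper bound is contained in Theorem \ref{explicit}. For the lower bound, Theorems \ref{depth} and \ref{explicit} give $cjk\leq\ord(\mathtt{B}_n^{jr})\leq C(1+jr\kappa)$ for every $j$, and we let $j\to\infty$. For example, if $\beta$ is fixed and $q\to\infty$, the depth needed for a log-concave kernel is comparable to $(\ln q)^2\ln\ln q$.
\end{remark}

Finally we consider compositions with unequal indices, as in the last theorem of \cite{AY}.

\begin{theorem}\label{mixed}
Let $k_1\leq\dots\leq k_r$ be positive integers, and let each $T_j$ be one of $\mathtt{B}_{k_j}$, $\mathtt{B}_{k_j}^*$, $\overline{\mathtt{B}_{k_j}}$. Put $D=\sum_{j=1}^r(k_1/k_j)^2$. Then
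\begin{equation*}
c'D\leq\ord(T_r\cdots T_1)\leq C'D,
\end{equation*}
where $c',C'>0$ depend only on $q$, $\beta$ and the quadrature weights.
\end{theorem}
\begin{proof}
In this proof the constants may depend on these parameters.

For the lower bound we may omit the logistic factors, by (a). What remains has the transform $L(s)=\prod_jH_j(s/k_j)$. Each $H_j$ is one of three fixed functions $H$, namely $\sinh(s)/s$ times a finite exponential sum with positive coefficients, and possibly times $(1-e^{-s})/s$. For a small $\delta>0$ and all real $s$,
\begin{equation*}
H(z)\neq0,\qquad|(\ln H)''(z)|\leq C(1+|s|)^{-2}\qquad\text{if }|z-s|\leq\delta(1+|s|).
\end{equation*}
For large $|s|$ this holds because one exponential dominates, and for bounded $s$ it holds by compactness. The factor $\sinh(s)/s$ is $c$-regular, and it alone gives
\begin{equation*}
(\ln H)''(s)\geq\frac c{(1+|s|)^2},\qquad\frac{|H(s+\ii\xi)|}{H(s)}\leq\Big(1+\frac{\xi^2}{(1+|s|)^2}\Big)^{-c}.
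\end{equation*}

Put $d_j=k_j+|s|$ and $v=\sum_jd_j^{-2}$. Since $d_1/d_j\geq k_1/k_j$, we have $vd_1^2\geq D$. The estimates above give $\Lambda''(s)\asymp v$, and $|\Lambda''|\leq Cv$ on the disc of radius $\delta d_1\geq\delta\sqrt{D/v}$. By concavity,
\begin{equation*}
\sum_j\ln(1+\xi^2/d_j^2)\geq vd_1^2\ln(1+\xi^2/d_1^2)\geq D\ln(1+v\xi^2/D).
\end{equation*}
So $L$ is $cD$-regular by Proposition \ref{rules}(ii), and Proposition \ref{regular} gives the lower bound.

For the upper bound, note that the full kernel has variance $\sigma^2\leq CD/k_1^2$, and that its transform vanishes at $\ii\pi k_1$. Suppose that its order is at least $3m$ with $m\geq k_0$, and apply Theorem \ref{necessary}. As $a\downarrow a_m$ and $b\downarrow b_m$, the value $\Lambda''(0)$ for the function in \eqref{merged} tends to
\begin{equation*}
(\ln M)''(0)+ma_m^2+mb_m^2\leq\sigma^2 .
\end{equation*}
By (R1), $cm\leq\pi^2k_1^2\sigma^2\leq CD$. Since $D\geq1$, the upper bound follows.
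\end{proof}

\end{document}
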